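# Two Extra Bits Suffice: The Number of Actions of a Safe Neural Network Policy Under Persistent Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Weng and Daniel showed how to certify a neural network policy with discrete actions on an unstable plant under persistent attack. We ask how many actions such a policy needs. The data-rate theorem gives the lower bound $M$, the product of the moduli of the unstable poles, but the schemes that attain it use a decoder with memory. We prove that $3.97M$ equally spaced actions suffice for every stabilizable single-input plant, in every dimension, and that two actions suffice when $M\le1.01$. The policy is a static ReLU network followed by rounding. For equally spaced actions, the constant cannot be lowered to $1.5$. In contrast, the worst-case number of actions needed to pass the certificate has order $\sqrt n\,M$ in dimension $n$. The main proof applies Steiner symmetrization to the set of admissible trajectories, backward in time.

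## 1 Introduction

Learned policies often choose their action from a fixed finite list. Such policies are discontinuous, and Lipschitz arguments do not apply to them. Wang, Weng and Daniel [1] gave a boundedness certificate that needs no continuity, and applied it to a quantized network on an unstable plant. Their work takes the list of actions as given. How long must the list be for a safe policy to exist, and how long must it be for the certificate to accept one?

Let $M$ be the product of the moduli of the unstable eigenvalues. A feedback loop must carry $\log_2M$ bits per step, and any larger rate suffices if a decoder with memory translates the bits into control values [2, 3, 4]. A discrete-action policy has no such decoder: each symbol always means the same control value. We show that this restriction costs less than two bits.

**Contributions.**

- For every stabilizable single-input plant, a rounded ReLU network with $\lfloor3.97M\rfloor$ equally spaced actions is safe. Two actions suffice if $M\le1.01$ (Theorem 1). With several inputs, the cost is less than two bits per input (Theorem 2).
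- The certificate of [1] can always be passed with $\lceil\sqrt{en}\,M\rceil$ actions for a single input, and the order $\sqrt n\,M$ is sharp. On some plants two actions are safe, while every certified policy needs at least $\sqrt{n/2}-1$ (Lemma 1, Theorem 3).
- Equally spaced actions cannot attain the data-rate bound. There are four-state plants with arbitrarily large $M$ that need more than $1.5M$ of them (Theorem 4).

**Outline.** Section 2 sets up the problem and Section 3 states the upper bounds. Section 4 describes the construction and an attack. Section 5 gives the lower bounds on two families of plants. The proofs are in the appendices.

**Related works.** Picasso and Bicchi [5] treat uniform action sets through invariant hypercubes. The resulting count is governed by the absolute coefficient sum of the characteristic polynomial, which can be of order $2^nM$. Small-gain refinements appear in [6], and the same $\ell_1$ criterion is standard in sigma-delta modulation [7]. Elia and Mitter [8] showed that $M$ determines the coarsest quantizer for quadratic stabilization. That quantizer has infinitely many levels, and the size of its truncation depends on further data of the plant. We know of no earlier bound $O(M)$ with a constant independent of the dimension.

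Our analysis of the certificate reduces to the extremal problem behind Schäffer's matrix inequality [9, 10]. The estimates we use for it are known: the dilated Blaschke product [11], and Queffélec's power-sum argument [12] with Montgomery's Gauss-sum points [13].

Safety also forces a certain self-affine set to have interior points. For two digits, Hare and Sidorov [14] proved that it does when $M\le2^{1/n}$. For generic digits in $\mathbb R^n$ and contractions of norm below $1/2$, Feng and Feng [15] proved it with more than $M^2$ digits. Corollary 1 gives a dimension-free threshold for two digits, and a bound linear in $M$ for explicit collinear digits. Arithmetic obstructions, such as the one in Theorem 4, are familiar in that field [16].

Our geometric lemma descends from the lattice covering theorem of Banaszczyk and Szarek [17], which uses Gaussian measure and loses a factor $\sqrt{\log d}$ on a $d$-dimensional cube. The idea of using a nearly shift-invariant density on the cube, and preserving its overlaps under rearrangement, comes from recent work on the Komlós problem [18, 19]. We adapt it to a causal game and give a full proof.

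**Notations.** Absolute values and $\preceq$ are entrywise. For a stable transfer matrix $\Phi(z)=\sum_t\Phi[t]z^{-t}$, put $\mathrm{abs}(\Phi)=\sum_t|\Phi[t]|$, written $\|\Phi\|_1$ in the scalar case. Let
$$M=\prod_i\max\{1,|\lambda_i(A)|\},\qquad \mathcal U_N=\{-\tfrac{N-1}2,-\tfrac{N-3}2,\dots,\tfrac{N-1}2\}.$$
The map $Q_N$ rounds to a nearest point of $\mathcal U_N$, so $|Q_N(c)-c|\le\frac12$ whenever $|c|\le N/2$. We write $\pi(\cdot)$ for a policy and $\pi$ for the usual constant.

## 2 Problem Formulation

We use the plant of [1] without its uncertainty block:
$$x[t+1]=Ax[t]+Bu[t]+B_ww[t],\qquad y[t]=Cx[t]+D_ww[t],\qquad x[0]=0. \tag{1}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $(A,B)$ is stabilizable. An attack is any sequence with $\|w[t]\|_\infty\le w_\infty$ for all $t$, where $w_\infty>0$.

A static policy $u[t]=\pi(y[t])$ *has $N$ actions* if it takes at most $N$ values. It is *safe* if the state is bounded uniformly over all times and attacks. Replacing $\pi(y)$ by $h\pi(y/h)$ multiplies the tolerated level by $h$. Hence the number of actions needed does not depend on $w_\infty$.

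**Remark.** If $B_w=I$ and $D_w=0$, safety requires $N\ge M$, by the classical volume argument. Let $(A_+,B_+)$ be the part of the plant with eigenvalues of modulus above one. On a bounded unperturbed trajectory, that part of the state lies in the compact set $\mathcal A$ of sums $-\sum_{j\ge0}A_+^{-j-1}B_+u[j]$ over action sequences. An attack at time zero makes $x[1]$ fill a cube, so $\mathcal A$ has interior points. Also, $\mathcal A$ is covered by $N$ translates of $A_+^{-1}\mathcal A$. Comparing volumes gives $N\ge M$.

**Goal.** Determine, up to absolute constants, the worst-case number of actions needed for a safe policy and for a certified one.

## 3 Closed Loop Boundedness

### 3.1 Single Input: certificate baseline

Let $m=1$. The certificate of [1, Theorem 1 and Section 3.3] uses a gain $K_0$ for which $A_0=A+BK_0C$ is Schur stable. Put
$$\Phi_{yu}=C(zI-A_0)^{-1}B,\qquad \Phi_{yw}=C(zI-A_0)^{-1}(B_w+BK_0D_w)+D_w.$$
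The policy is *certified* if there are nonnegative $\bar y$ and $\bar u_0$ such that
$$|\pi(y)-K_0y|\le\bar u_0\ \text{ for all }|y|\preceq\bar y,\qquad \mathrm{abs}(\Phi_{yw})\,w_\infty\mathbf 1+\mathrm{abs}(\Phi_{yu})\,\bar u_0\preceq\bar y. \tag{2}$$
A certified policy is safe. The definition allows an exact network verifier, so our lower bounds apply to every verifier.

**Lemma 1.** *(a) If a policy with $N$ actions satisfies (2) and $|K_0|\bar y>0$, then $N\ge\|K_0\Phi_{yu}\|_1$.*

*(b) If $C=I$ and $N\ge\sqrt{en}\,M$, then some policy $hQ_N(Ky/h)$ is certified, with the scalar $Ky$ taken as the measurement.*

### 3.2 Single Input: improvement

The certificate accounts for the rounding error by passing it through a linear loop. A nonlinear response to that error removes the factor $\sqrt n$.

**Theorem 1.** *Let $m=1$ and $C=I$, and let $B_w$, $D_w$ and $w_\infty$ be arbitrary. Suppose that*
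$$N\ge\lfloor3.97M\rfloor,\qquad\text{or}\qquad N=2\ \text{ and }\ M\le1.01. \tag{3}$$
*Then there are $h>0$ and a ReLU network $\nu$ with one hidden layer such that $\pi(y)=hQ_N(\nu(y))$ is safe.*

Repeated eigenvalues and eigenvalues on the unit circle are allowed. The key idea is to let the controller name an interval of length one, from which an opponent picks the input. Every such interval within the range of the quantizer contains an action. After a change of variables, the successive choices move the whole trajectory along orthonormal directions. Section 4 shows how to keep such a motion inside a cube whose side does not depend on the dimension.

**Corollary 1.** *Let all eigenvalues of $A$ have modulus above one, let $b$ be a cyclic vector of $A$, and assume (3) with $M=|\det A|$. Then the self-affine set*
$$\Big\{\sum_{j\ge1}d_jA^{-j}b:\ d_j\in\{0,\dots,N-1\}\Big\}$$
*has nonempty interior.*

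For two digits, this improves the threshold of [14] in every dimension $n\ge70$.

### 3.3 Multiple Inputs

**Theorem 2.** *Let $C=I$ and let $m$ be arbitrary. Some ReLU network with a uniform quantizer on each output is safe and has at most $3.97^mM$ actions. If every eigenvalue of modulus at least one has geometric multiplicity one, then $3.97M$ actions suffice.*

Some dependence on $m$ is necessary. For $A=B=B_w=I_m$ we have $M=1$. The convex hull of the actions must contain the origin in its interior, since otherwise a constant attack causes unbounded drift. So at least $m+1$ actions are needed.

## 4 Algorithms

### 4.1 Algorithm for Theorem 1

Stable modes stay bounded under bounded inputs, so we discard them. Then $(A,B)$ is controllable, all its eigenvalues have modulus at least one, and $M=|\det A|$.

> **Algorithm 1: construction of a safe policy with $N$ actions**
>
> 1. Choose $r<1$ close to one and put $\mu=M/r^n$. In the first case of (3), require $3.97\mu<N+1$ and set $R=3.97\mu/2$. In the second case, require $\mu\le1.011$ and set $R=1.45$.
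> 2. Put $\tilde A=A/r$ and $\tilde B=B/r$. Choose coordinates in which $\sum_{j\ge1}\tilde A^{-j}\tilde B(\tilde A^{-j}\tilde B)^\top=I$.
> 3. Set $X_0=[-D,D]^n$, where $D=R(1+\|\tilde B\|_\infty)\sum_{j\ge0}\|\tilde A^{-j}\|_\infty$.
> 4. Until $\sqrt r\,X_k\subseteq X_{k+1}$, compute
> $$X_{k+1}=\{x\in X_0:\ \tilde Ax+\tilde B[c-\tfrac12,c+\tfrac12]\subseteq X_k\text{ for some }|c|\le R-\tfrac12\}.$$
> 5. On the last polytope, select $c$ continuously, approximate it by a ReLU network, and round.

The iteration in Step 4 is standard [20]. What must be proved is that the sets never become empty. For a probability density $\psi$ on $\mathbb R^d$ and a unit vector $\theta$, define
$$\Omega_\psi(v)=\int\min\{\psi(z),\psi(z+v)\}\,dz,\qquad L_\psi(\theta)=\int_0^\infty\Omega_\psi(\tau\theta)\,d\tau .$$

**Lemma 2 (Interval game).** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex. Let $\psi$ be a continuous probability density with mean zero that vanishes outside $\mathcal K$. Let $\theta_0,\dots,\theta_{T-1}$ be orthonormal. Then there are functions $c_t$ such that*
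$$|s_t-c_t(s_0,\dots,s_{t-1})|\le\tfrac12L_\psi(\theta_t)\ \text{ for all }t<T\quad\Longrightarrow\quad\sum_ts_t\theta_t\in\mathcal K .$$

**Lemma 3.** *In every dimension $d$ there are continuous even probability densities $\psi$ with the following properties.*

*(a) For any given $R>0$, $\psi$ vanishes outside $[-R,R]^d$ and $L_\psi(\theta)\ge2R/3.97$ for every unit vector $\theta$.*

*(b) $\psi$ vanishes outside $[-1.45,1.45]^d$, and $L_\psi(\theta)\ge\mu$ whenever $1\le\mu\le1.011$ and the unit vector $\theta$ has an entry equal to $1/\mu$.*

### 4.2 Attack Algorithm

On an integer plant, actions with unit spacing give the controller no influence over the state modulo one. An arbitrarily weak attacker controls it completely.

**Lemma 4.** *Let $m=1$, let $A$ and $B$ have integer entries, and let $\det A\ne0$ and $B_w=I$. Suppose all actions lie in $\beta+\mathbb Z$. For any initial state, any $w_\infty>0$ and any $x^*$, some finite attack brings the state into $x^*+\mathbb Z^n$, whatever the controller does.*

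The attack behind Theorem 4 steers the state to an unfavorable periodic orbit modulo one and then stops.

## 5 Case Study

In both cases, $A$ is the companion matrix of a given monic polynomial, $B=e_n$, $B_w=I$ and $D_w=0$.

### 5.1 Case I: safe policies that cannot be certified

Let $p\ge700$ be prime, and let $\chi$ be a multiplicative character of $\mathbb F_p$ of order $p-1$. Take the polynomial
$$\prod_{j=1}^{p-1}(z-\lambda_j)(z-\bar\lambda_j),\qquad \lambda_j=p^{1/(2p(p-1))}\chi(j)e^{2\pi ij/p}. \tag{4}$$
Then $n=2(p-1)$ and $M=p^{1/p}\le1.01$.

**Theorem 3.** *For $C=I$, the plant (4) has a safe policy with two actions. For every $C$, every certified policy has at least $\sqrt p-1$ actions, wherever they are placed. If (4) is multiplied by $z-\Lambda$ with $\Lambda>1$, then $M\le1.01\Lambda$ and every certified policy has at least $(\Lambda-1)\sqrt p-1$ actions.*

Together with Lemma 1, this shows that the certificate costs $\frac12\log_2n+O(1)$ bits per action in the worst case.

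### 5.2 Case II: the data-rate bound is not attained

For a positive integer $a$, take the polynomial
$$P(z)=z^4+a\,q(z),\qquad q(z)=z^3-z-1. \tag{5}$$

**Theorem 4.** *For all sufficiently large $a$, every safe policy for (5) with $N$ equally spaced actions has $N>1.5M$. This holds for every spacing and offset of the actions, and also for controllers with memory. Moreover, $M\to\infty$ as $a\to\infty$.*

## 6 Conclusions and Future Works

With one input, a fixed list of equally spaced actions comes within two bits of the data-rate bound. The best universal factor for such lists lies between $1.5$ and $3.97$. The certificate of [1] can require a further factor of order $\sqrt n$.

Our results count actions only. They do not optimize the state bound, and they give no polynomial bound on the network size or on the running time of Algorithm 1. We also leave open whether freely placed actions can achieve $(1+o(1))M$, and whether $3.97^m$ can be replaced by a polynomial in $m$.

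## Appendix A: proofs of the upper bounds

### Proof of Lemma 1

(a) On the box $|y|\preceq\bar y$, the values $K_0y$ fill an interval of radius $|K_0|\bar y>0$. By (2), this interval is covered by $N$ intervals of radius $\bar u_0$. Hence $\bar u_0>0$ and
$$N\bar u_0\ge|K_0|\bar y\ge|K_0|\,\mathrm{abs}(\Phi_{yu})\,\bar u_0\ge\|K_0\Phi_{yu}\|_1\bar u_0 .$$

(b) For any stabilizing gain, the matrix determinant lemma gives
$$S(z):=1+K_0\Phi_{yu}(z)=\frac{\det(zI-A)}{\det(zI-A_0)},\qquad S[0]=1. \tag{6}$$
Put $r^2=n/(n+1)$. Choose $K$ to move each eigenvalue with $|\lambda|\ge1$ to $r^2/\bar\lambda$ and to keep the others. Then $S=\prod_{|\lambda|\ge1}(z-\lambda)/(z-r^2/\bar\lambda)$. Its poles lie in $|z|<r$, and each factor has modulus $|\lambda|/r$ on $|z|=r$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\sum_{t\ge1}|S[t]|\le Mr^{-n}\Big(\sum_{t\ge1}r^{2t}\Big)^{1/2}<\sqrt{en}\,M\le N .$$
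Take the measurement $Ky$ and set $K_0=1$, $\bar y=Nh/2$ and $\bar u_0=h/2$. Both parts of (2) hold for large $h$. ∎

### Proof of Lemma 2

Rotate so that $\theta_t$ is the coordinate vector $e_t$, with coordinates numbered from zero. The Steiner symmetrization $\Sigma_t$ acts on a compact set by replacing each nonempty section parallel to $e_t$ with the centered closed interval of the same length. It preserves compactness, convexity, inclusion and volume, as well as the marginals of the uniform measure in the other coordinates. It commutes with translations and reflections of the other coordinates.

Set
$$\mathcal K_T=\mathcal K,\qquad G_T=\{(z,h):z\in\mathcal K,\ 0\le h\le\psi(z)\}\subset\mathbb R^{d+1}.$$
For $t=T-1,\dots,0$, put $\mathcal K_t=\Sigma_t\mathcal K_{t+1}$ and $G_t=\Sigma_tG_{t+1}$. Each $G_t$ has volume one and lies in $\mathcal K_t\times\mathbb R$.

For a compact set $E$, let $J_t(E)$ be the integral, over all lines parallel to $e_t$, of the squared length of the section of $E$. By Fubini's theorem,
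$$J_t(E)=\int_{\mathbb R}\mathrm{vol}\big(E\cap(E+\tau e_t)\big)\,d\tau,\qquad\text{so}\qquad J_t(G_T)=2L_\psi(\theta_t).$$
The operation $\Sigma_t$ preserves $J_t$. Centered intervals are nested, so $\mathrm{vol}(\Sigma_jE\cap\Sigma_jF)\ge\mathrm{vol}(E\cap F)$. Taking $F=E+\tau e_t$ shows that $\Sigma_j$ does not decrease $J_t$ for $j\ne t$. Therefore $J_t(G_t)\ge2L_\psi(\theta_t)$.

Let $(Z,H)$ be uniform on $G_0$. For $t<T$, the coordinate $Z_t$ has the same law as under the uniform measure on $G_t$. The sections of $G_t$ along $e_t$ are centered intervals, so
$$m_t:=\mathbb E|Z_t|=\tfrac14J_t(G_t)\ge\tfrac12L_\psi(\theta_t).$$
The remaining coordinates of $Z$ still have mean zero. The set $\mathcal K_0$ is invariant under sign changes of its first $T$ coordinates, so it contains $(|Z_0|,\dots,|Z_{T-1}|,Z_T,\dots,Z_{d-1})$. By convexity it contains the mean $(m_0,\dots,m_{T-1},0,\dots,0)$.

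We now play forward in time and maintain
$$(s_0,\dots,s_{t-1},m_t,\dots,m_{T-1},0,\dots,0)\in\mathcal K_t. \tag{7}$$
This holds for $t=0$. Given (7), the line through this point parallel to $e_t$ meets $\mathcal K_{t+1}$ in an interval of length at least $2m_t$, because $\mathcal K_t=\Sigma_t\mathcal K_{t+1}$. Let $c_t$ be the midpoint of that interval. Every $s_t$ within $m_t$ of $c_t$ gives (7) at time $t+1$. At time $T$, (7) is the claim. ∎

### Proof of Lemma 3

Take $\psi=f^2$ with $f(z)=\prod_i\varphi(z_i)$, where $\varphi$ is even, Lipschitz and compactly supported, and $\|\varphi\|_2=1$. Put $\kappa=\|\varphi'\|_2$. Since $\int\varphi\varphi'=0$, the partial derivatives of $f$ are orthogonal. Thus
$$\|\partial_vf\|_2=\kappa\|v\|_2\quad\text{for all }v. \tag{8}$$

(a) Let $\varphi(s)=R^{-1/2}\cos(\pi s/(2R))$ on $[-R,R]$, so that $\kappa=\pi/(2R)$. Let $g$ be the restriction of $f$ to a line parallel to $\theta$, and let $g^*$ be its symmetric decreasing rearrangement. The layer-cake formula gives
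$$\iint\min\{g(s)^2,g(s')^2\}\,ds\,ds'=\int_0^\infty|\{g^2>h\}|^2\,dh=4\int|s|\,g^*(s)^2\,ds .$$
The integral of the left side over all such lines is $2L_\psi(\theta)$.

The lowest eigenvalue of $-d^2/ds^2+|s|$ on $\mathbb R$ is $\alpha=1.01879\ldots$, where $-\alpha$ is the first zero of $\mathrm{Ai}'$ [21]. Its positive eigenfunction is $\mathrm{Ai}(|s|-\alpha)$. Rescale by $\beta>0$ and use the Pólya–Szegő inequality $\|(g^*)'\|_2\le\|g'\|_2$. This gives
$$\alpha\int g^2\le\beta^2\int(g')^2+\beta^{-1}\int|s|\,(g^*)^2 .$$
Integrating over the lines and using (8), we obtain $\alpha\le\beta^2\kappa^2+L_\psi(\theta)/(2\beta)$. With $\beta^2=\alpha/(3\kappa^2)$,
$$L_\psi(\theta)\ge\frac{4(\alpha/3)^{3/2}}{\kappa}\ge\frac{0.7915\cdot2R}{\pi}\ge\frac{2R}{3.97}.$$

(b) Let $\varphi(s)=\sqrt{0.4}$ for $|s|\le1.05$, and $\varphi(s)=\sqrt{0.4}\cos(\pi(|s|-1.05)/0.8)$ for $1.05\le|s|\le1.45$. Then $\|\varphi\|_2=1$ and $\kappa=\pi/2$. Write $\mu\theta=e_i+\delta$, where $\delta_i=0$ and $\|\delta\|_2=\sqrt{\mu^2-1}\le0.15$.

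The function $\varphi^2$ has total variation $0.8$, so its overlap with its shift by $\tau\ge0$ is at least $1-0.4\tau$. Let $f_1$ be the product of the other $d-1$ factors of $f$. By Cauchy–Schwarz and (8),
$$1-\Omega_{f_1^2}(\tau\delta)=\tfrac12\|f_1(\cdot+\tau\delta)^2-f_1^2\|_1\le\|f_1(\cdot+\tau\delta)-f_1\|_2\le0.24\tau .$$
For nonnegative numbers, $\min\{ab,a'b'\}\ge\min\{a,a'\}\min\{b,b'\}$. Therefore
$$L_\psi(\theta)=\mu\int_0^\infty\Omega_\psi(\tau(e_i+\delta))\,d\tau\ge\mu\int_0^{2.5}(1-0.4\tau)(1-0.24\tau)\,d\tau=\mu .\qquad∎$$

### Proof of Theorem 1 and Corollary 1

Split off the stable modes by a block-diagonalizing change of coordinates. If no mode remains, every bounded policy is safe. Otherwise use the notation of Algorithm 1. Step 1 is possible by (3), and in both cases $R-\frac12<N/2$. Step 2 is possible by controllability.

*An isometry.* Step 2 gives $\tilde A\tilde A^\top=I+\tilde B\tilde B^\top$. Taking determinants, $\mu^2=1+\|\tilde B\|_2^2$. It follows that the square matrix
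$$\begin{bmatrix}\tilde A^{-1}&-\tilde A^{-1}\tilde B\\ \tilde B^\top/\mu&1/\mu\end{bmatrix}$$
has orthonormal rows. Along a trajectory of $x[t+1]=\tilde Ax[t]+\tilde Bu[t]$, it maps $(x[t+1],u[t])$ to $(x[t],s_t)$, where
$$s_t=\mu\,u[t]+\tilde B^\top\tilde Ax[t]/\mu. \tag{9}$$
Hence $\|x[t+1]\|_2^2+u[t]^2=\|x[t]\|_2^2+s_t^2$. Starting from $x[0]=0$, the linear map
$$(s_0,\dots,s_{T-1})\mapsto(u[0],\dots,u[T-1],x[T])\in\mathbb R^{T+n}$$
is therefore an isometry. Its columns $\theta_t$ are orthonormal. By (9), $\theta_t$ has the entry $1/\mu$ in the position of $u[t]$.

*A strategy for each horizon.* Apply Lemmas 2 and 3 with $\mathcal K=[-R,R]^{T+n}$. In both cases of (3) we have $L_\psi(\theta_t)\ge\mu$. By (9), an interval of length $\mu$ for $s_t$ is an interval of length one for $u[t]$. So the controller can causally name intervals $[c-\frac12,c+\frac12]$ such that every choice of inputs from them satisfies
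$$|u[t]|\le R\quad(t<T),\qquad\|x[T]\|_\infty\le R .$$
In particular, each center satisfies $|c|\le R-\frac12$. Solving the dynamics backward gives
$$x[t]=\tilde A^{t-T}x[T]-\sum_{j=1}^{T-t}\tilde A^{-j}\tilde Bu[t+j-1]\in X_0 .$$
By backward induction, every state reached at time $t$ under this strategy lies in $X_{T-t}$. Thus $0\in X_T$ for every $T$.

*Termination.* The sets $X_k$ are decreasing, compact, convex and symmetric. Let $X_\infty$ be their intersection. By compactness, each $x\in X_\infty$ admits a $c$ with $\tilde Ax+\tilde B(c\pm\frac12)\in X_\infty$. So the span of $X_\infty$ contains $\tilde B$ and is $\tilde A$-invariant. By controllability it is $\mathbb R^n$, and hence $0$ is an interior point of $X_\infty$. For large $k$ we therefore have $X_k\subseteq r^{-1/2}X_\infty\subseteq r^{-1/2}X_{k+1}$, and Step 4 stops.

Let $X=X_{k+1}$ be the last set. For every $x\in X$ there is a $c$ with
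$$|c|<N/2,\qquad Ax+B[c-\tfrac12,c+\tfrac12]\subseteq\mathrm{int}\,X, \tag{10}$$
because $rX_k\subseteq\sqrt r\,X\subseteq\mathrm{int}\,X$.

*The network.* Condition (10) is open in $(x,c)$ and convex in $c$. A partition of unity gives a continuous function $c(x)$ that satisfies it on a neighborhood of $X$. ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets [22].

By compactness there are such a network $\nu$ and an $\varepsilon>0$ with the following property. For $x\in X$ and $\|d\|_\infty,\|e\|_\infty\le\varepsilon$, the number $c'=\nu(x+e)$ satisfies $|c'|\le N/2$ and $Ax+B[c'-\frac12,c'+\frac12]+d\subseteq X$. Rounding moves $c'$ by at most $\frac12$. After scaling by $h$, we conclude that
$$x\in hX,\quad\|d\|_\infty,\|e\|_\infty\le h\varepsilon\quad\Longrightarrow\quad Ax+B\,hQ_N\big(\nu((x+e)/h)\big)+d\in hX. \tag{11}$$
For large $h$, this covers the process and measurement perturbations in (1). Since $0\in hX$, the policy is safe. The factor $1/h$ and the coordinate changes are absorbed into the first layer of the network.

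For the corollary, take $B=b$, $h=1$ and $d=e=0$. Each $x\in X$ starts a bounded trajectory with inputs in $\mathcal U_N$, so $x=-\sum_{j\ge1}A^{-j}b\,u[j-1]$. The set in the corollary thus contains a translate of $-X$. ∎

### Proof of Theorem 2

Discard the stable modes. Let $V_j$ be the subspace reachable from the first $j$ inputs, and choose a basis adapted to $V_1\subseteq\dots\subseteq V_m$. Block $j$ of the state obeys
$$x_j[t+1]=A_jx_j[t]+b_ju_j[t]+d_j[t].$$
Here $(A_j,b_j)$ is controllable, and $d_j$ is linear in $w$ and in the $x_i,u_i$ with $i>j$. Also $\prod_j|\det A_j|=M$. For an empty block, set $u_j=0$.

Apply (11) to the blocks in the order $j=m,\dots,1$, with $N_j=\lfloor3.97|\det A_j|\rfloor$. When block $j$ is treated, a uniform bound on $d_j$ is already known, and we choose the spacing $h_j$ large enough for it and for the measurement error. The number of actions is at most $3.97^mM$.

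Under the multiplicity assumption, each remaining eigenvalue has a single left eigenvector $\xi$ up to scale, and $\xi^\top B\ne0$. Choose a real vector $v$ with $\xi^\top Bv\ne0$ for all of them. By the Hautus test, $(A,Bv)$ is controllable, and Theorem 1 applies. ∎

## Appendix B: proofs of the lower bounds

### Proof of Theorem 3

The first claim follows from Theorem 1. For the second, suppose (2) holds. Since $A$ is unstable, $K_0C\ne0$. Also $\Phi_{yw}[1]=C$, so $|K_0|\bar y\ge w_\infty|K_0||C|\mathbf 1>0$. Lemma 1(a) gives $N\ge\|S\|_1-1$, where the function $S$ in (6) vanishes at every $\lambda_j$.

For $1\le t<p(p-1)$, the Gauss sum $\sum_j\chi(j)^te^{2\pi itj/p}$ has modulus at most $\sqrt p$, because at least one of its two characters is nontrivial. For $t\ge p(p-1)$ we have $|\lambda_j|^{-t}\le p^{-1/2}$. Hence $|\sum_j\lambda_j^{-t}|\le\sqrt p$ for all $t\ge1$. Summing the equations $S(\lambda_j)=0$ gives
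$$p-1\le\sqrt p\sum_{t\ge1}|S[t]|,\qquad\text{so}\qquad\|S\|_1\ge\sqrt p .$$

With the additional pole, write $S=(1-\Lambda z^{-1})S_1$. Then $S_1$ is stable, $S_1[0]=1$, and $S_1$ vanishes at every $\lambda_j$. The same argument and the triangle inequality give $\|S\|_1\ge(\Lambda-1)\|S_1\|_1\ge(\Lambda-1)\sqrt p$. ∎

### Proof of Lemma 4

On the torus $\mathbb R^n/\mathbb Z^n$, the state obeys $x[t+1]=F(x[t])+w[t]$ with $F(x)=Ax+B\beta$. Let $\mathcal R$ be the set of points that some attack reaches at some time. Since $w_\infty>0$, we have $F(\overline{\mathcal R})\subseteq\mathrm{int}\,\mathcal R$.

Since $\det A\ne0$, preimages under $F$ preserve Haar measure. Hence $\mathrm{vol}\,F(\overline{\mathcal R})\ge\mathrm{vol}\,\overline{\mathcal R}$. The open set $\mathrm{int}\,\mathcal R\setminus F(\overline{\mathcal R})$ thus has measure zero and is empty. So $F(\overline{\mathcal R})=\mathrm{int}\,\mathcal R$ is nonempty, open and closed. It is therefore the whole torus. ∎

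### Proof of Theorem 4

The polynomial $q$ has the root $1.3247\ldots$ and two roots inside the unit circle. As $a\to\infty$, three roots of $P$ tend to these, and the fourth is $-a+O(1)$. Thus $M/a\to1.3247\ldots$, and $1.5M<1.99a$ for large $a$. It suffices to rule out $N\le1.99a$.

Suppose such a controller is safe. Rescale the spacing to one. Since $P(1)\ne0$, a translation of the state moves the actions to $\mathcal U_N\subset\beta+\mathbb Z$, where $\beta=(N-1)/2$. These changes affect only the attack level and the initial state.

Let $\sigma$ be the forward shift on $\ell_\infty(\mathbb Z)$. The operator $q(\sigma)$ is invertible, because $q$ has no root on the unit circle. For large $a$, the operator $P(\sigma)$ is then invertible with $\|P(\sigma)^{-1}\|=O(1/a)$. All implied constants below are absolute.

Let $\zeta$ be the sequence that repeats $\frac12(1,0,0,1,0,1,1)$. Direct substitution shows that $q(\sigma)\zeta$ is integer-valued. Choose $\eta[t]\in[0,1)$ so that $P(\sigma)\zeta+\eta$ takes values in $\beta+\mathbb Z$, and put $\zeta'=\zeta+P(\sigma)^{-1}\eta$. Then $\zeta'$ has period 7, $\|\zeta'-\zeta\|_\infty=O(1/a)$, and $P(\sigma)\zeta'\equiv\beta\pmod1$.

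By Lemma 4, the attacker can bring the state to $(\zeta'[0],\dots,\zeta'[3])$ modulo one. Reset the clock at that moment and let $w=0$ afterward. The state is then $(\xi[t],\dots,\xi[t+3])$, where $P(\sigma)\xi=u$. Since $P$ is monic with integer coefficients, $\xi[t]\equiv\zeta'[t]\pmod1$ for all $t\ge0$.

By safety, $\xi$ is bounded. A pointwise limit of its shifts by multiples of 7 gives a two-sided bounded sequence, again called $\xi$, with
$$\xi\equiv\zeta'\pmod1,\qquad\|P(\sigma)\xi\|_\infty\le N/2\le0.995a .$$
The bound on $P(\sigma)^{-1}$ gives $\|\xi\|_\infty=O(1)$. From $a\,q(\sigma)\xi=P(\sigma)\xi-\sigma^4\xi$ we get
$$\|q(\sigma)\xi\|_\infty\le0.995+O(1/a).$$
On the other hand, $q(\sigma)\xi\equiv q(\sigma)\zeta'\pmod1$, so each entry of $q(\sigma)\xi$ lies within $O(1/a)$ of an integer. For large $a$ that integer must be zero. Inverting $q(\sigma)$ gives $\|\xi\|_\infty=O(1/a)$, which contradicts $\xi[0]\equiv\frac12+O(1/a)\pmod1$. ∎
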